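\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf Sharp sample size thresholds for the reduction of Gaussian graphical model selection to independent edge tests}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.} Selection of a Gaussian graphical model involves one decision for each pair of variables. Under an additive loss these decisions can be optimized one at a time, although their statistics are dependent. We ask what it costs to make the edge problems independent, so that the reduction applies to every loss. We compare $n$ observations of $p$ variables with a model in which the entries of the concentration matrix $K$ are measured independently, with normal errors of variance $1/t$ off the diagonal. For every positive limit of $p/n$ we find the exact answer in both directions. Over $K\preceq I$, the sample can be converted into the independent measurements up to $t=(n^{1/3}-p^{1/3})^3$. Over $K\succeq I$, the measurements can be converted into the sample from $t=(n^{1/3}+p^{1/3})^3$ on. At each threshold the smallest total variation error passes from exponentially small to $1-o(1)$. Non-normal edge statistics from a regular family cannot improve the first threshold. As a consequence, the risks attainable in graph selection with an arbitrary loss are enclosed between those of two problems with independent edges.

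\section{Introduction}

The graph of a Gaussian vector records which entries of its concentration matrix $K$ are nonzero. A standard approach to Gaussian graphical model selection (GGMS) is to test these entries one by one \cite{DP}. Kalyagin, Koldanov, Koldanov and Pardalos \cite{KKKP} showed that, for additive losses, the partial correlation tests combine into an optimal unbiased procedure $\delta^{ou}$. Their argument rests on the fact that an additive risk involves only the marginal law of each test. The probability of exact recovery, the false discovery rate and the distribution of the number of errors involve the joint law, and the tests are dependent.

We ask whether the splitting into separate edge problems can be carried out on the data themselves. Suppose that $n$ and $p$ are proportional and $K$ is near the identity. A single partial correlation test then behaves like a normal test with effective sample size $n-p$. We prove that the edge statistics can be made jointly independent at effective sample size
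$$
(n^{1/3}-p^{1/3})^3
$$
and, to first order, at no larger one. Conversely, independent edge statistics can reproduce the sample covariance matrix when their effective size exceeds
$$
(n^{1/3}+p^{1/3})^3,
$$
and not before. The effect is large even when $p/n$ is small. For $p/n=1/1000$ the two thresholds are $0.729n$ and $1.331n$, while $n-p=0.999n$.

The closest earlier results compare the Wishart distribution with the Gaussian orthogonal ensemble. After centering and scaling, the two are close in total variation if and only if $p^3/n\to0$ \cite{BDER,JL}. Brennan and Bresler \cite{BB} transform models with independent entries into spiked covariance models. Bresler and Harbuzova \cite{BH} go in the opposite direction, in some cases for $n$ close to $p$. These reductions concern a sparse signal of rank one, whose strength is tracked on the polynomial scale. Here the signal is a general matrix, the constants are exact, and the converses cover all randomized maps. For a normal vector with known covariance, independent coordinates are obtained by adding noise; Li and Fithian \cite{LF} showed that this is how the knockoff filter \cite{BC} works. Our first construction is a Wishart counterpart of that splitting. The link between comparison of exponential families and convolution factors is classical \cite{EM}. The decompositions behind our converses belong to the failure of the Cram\'er and Raikov theorems in free probability \cite{BV,BG}.

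Section \ref{s2} defines the two models. Section \ref{s3} proves a deconvolution theorem on which both constructions depend. Section \ref{s4} constructs the independent edge statistics, and Section \ref{s5} gives the reverse map. Section \ref{s6} shows that the thresholds are optimal. Section \ref{s7} collects the results for multiple decision procedures, and Section \ref{s8} discusses their scope.

\section{Problem statement}\label{s2}

Let $x(1),\ldots,x(n)$ be a sample from $N_p(\mu,K^{-1})$, and put $m=n-1$. Procedures that are invariant under translations can be based on
$$
W=\sum_{k=1}^n(x(k)-\bar x)(x(k)-\bar x)^T .
$$
This is a Wishart matrix: it has the law of $\sum_{k=1}^m\xi_k\xi_k^T$ with independent $\xi_k\sim N(0,K^{-1})$. The true graph $S$ contains the edge $(i,j)$ when $K_{ij}\ne0$. If $w(S,Q)\ge0$ is the loss from selecting the graph $Q$, a randomized procedure $\delta$ has risk $Risk(K;\delta)=E_Kw(S,\delta)$.

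Let $\Gamma$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, $N(0,2)$ on the diagonal and $N(0,1)$ above it. In the {\em independent edge model of size $t$} one observes
\begin{equation}\label{edge}
Z=tK+\sqrt t\,\Gamma .
\end{equation}
Thus the statistics $Z_{ij}/\sqrt t\sim N(\sqrt tK_{ij},1)$, $i<j$, are independent. The density of $\sqrt t\,\Gamma$ is $\phi_t(B)\propto\exp(-\tr B^2/(4t))$.

The information about $K$ in (\ref{edge}) is constant, while the information in $W$ decreases as $K$ grows. Each direction of the comparison therefore needs a one-sided bound on $K$, which we normalize to be $I$. Define the Le Cam deficiencies \cite{LC}
$$
d_-=\inf_{\mathcal T}\sup_{0\prec K\preceq I}\TV_K(\mathcal T(W),Z),\qquad
d_+=\inf_{\mathcal T}\sup_{K\succeq I}\TV_K(\mathcal T(Z),W).
$$
Here $\mathcal T$ ranges over randomized maps that do not depend on $K$, and $\TV_K\in[0,1]$ is the total variation distance between the laws under $K$.

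Throughout,
$$
n\to\infty,\qquad p/n\to\gamma\in[0,\infty),\qquad t/n\to s\in(0,\infty).
$$
Positive constants $c,C$ may change from line to line and do not depend on $n$ or $K$. Inequalities are asserted for large $n$, and $\|\cdot\|$ is the operator norm. One can lower $m$ by one without knowing $K$: regenerate $\xi_1,\ldots,\xi_m$ from the sufficient statistic $W$ and drop $\xi_m$. So we may choose the parity of $m$ when bounding $d_\pm$ from above. Standard facts on random matrices and free convolution are taken from \cite{AGZ,BS}.

\section{Deconvolution of a power of the determinant}\label{s3}

We look for a nonnegative function whose convolution with $\phi_t$ is nearly $(\det A)^\nu$, where $\nu$ is a positive integer. For a symmetric matrix $Y$ and $h\in\mathbb R^\nu$ put
$$
M(Y,h)=\prod_{a=1}^\nu\det(Y-h_aI),\qquad g(Y,h)=\lambda_{\min}(Y)-\max_ah_a,
$$
and $M_+=M\,1\{g>0\}$. Let $D_t$ be the probability density on $\mathbb R^\nu$ proportional to $\prod_{a<b}(h_a-h_b)^4e^{-|h|^2/(2t)}$. For $A\succ0$ define
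$$
\Pi(Y)=\int M_+(Y,h)D_t(h)\,dh,\qquad \kappa(A)=\frac{(\phi_t*\Pi)(A)}{(\det A)^\nu}.
$$
Let $P_A$ be the law of $(Y,h)$ with density proportional to
$$
\phi_t(Y-A)M_+(Y,h)D_t(h).
$$

We write $\partial$ for the symmetric matrix of operators $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial Y_{ij}$, and $\partial\partial$ for its matrix square. Also $\partial_a=\partial/\partial h_a$, $R_a=(Y-h_aI)^{-1}$ and $R=\sum_aR_a$. The trace of the next identity expresses the known duality between the orthogonal and symplectic ensembles; see \cite[proof of Proposition 7]{Des}.

\begin{lem}\label{l1}
One has $\partial M=MR$ and
\begin{equation}\label{dual}
\partial\partial M=\frac12\sum_a\partial_a(MR_a)+2\sum_{a\ne b}\frac{MR_a}{h_a-h_b}.
\end{equation}
Consequently,
\begin{equation}\label{herm}
D_t\,(2t\,\partial\partial M-Y\partial M+\nu MI)=t\sum_a\partial_a(D_tMR_a).
\end{equation}
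\end{lem}

\pf Differentiation gives $\partial M=MR$,
$$
\partial\partial M=M\Big[R^2-\frac12\sum_a(R_a^2+R_a\tr R_a)\Big],\qquad
\partial_a(MR_a)=M(R_a^2-R_a\tr R_a).
$$
Since $R_a-R_b=(h_a-h_b)R_aR_b$, we have $R^2=\sum_aR_a^2+2\sum_{a\ne b}R_a/(h_a-h_b)$. This proves (\ref{dual}). For (\ref{herm}), use $\partial_a\log D_t=4\sum_{b\ne a}(h_a-h_b)^{-1}-h_a/t$ and $\sum_ah_aR_a=YR-\nu I$. \eop

Let $\Phi$ be the standard normal distribution function.

\begin{lem}\label{l2}
Let a probability measure $P$ have a log-concave density with respect to a standard Gaussian measure. Let $f$ be $L$-Lipschitz and $r\ge1$. If $0<P(f>0)\le2P(f>2rL)$, then $P(f>rL)\ge\Phi(r-1)$.
\end{lem}

\pf Such a measure satisfies the Gaussian isoperimetric inequality \cite{BL,Caf}, so
\begin{equation}\label{iso}
\Phi^{-1}(P(f>a-uL))\ge\Phi^{-1}(P(f>a))+u,\qquad a\in\mathbb R,\ u>0.
\end{equation}
For $x=\Phi^{-1}(P(f>2rL))$ this gives $\Phi(x+2)\le2\Phi(x)$. The ratio $\Phi(x+2)/\Phi(x)$ is decreasing and exceeds 2 at $x=-1$. Hence $x>-1$, and a second use of (\ref{iso}) finishes the proof. \eop

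For $0<\varepsilon<1$, call $A$ {\em $\varepsilon$-regular} if there is a point $z$ with
\begin{equation}\label{reg}
\varepsilon n\le z\le\lambda_{\min}(A)-\varepsilon n,\qquad
t\Big[\frac{2\nu}{z^2}+\tr(A-zI)^{-2}\Big]\le1-\varepsilon .
\end{equation}
Increasing the eigenvalues of $A$ preserves (\ref{reg}). The condition is also stable. If $z'\ge z$ and $\|A'-A\|+z'-z\le\varepsilon^2n/4$, then $(A',z')$ satisfies (\ref{reg}) with $\varepsilon/2$. Indeed, $\lambda_j(A')-z'\ge(1-\varepsilon/4)(\lambda_j(A)-z)$ for every $j$.

\begin{teo}\label{t1}
For every $A\succ0$ one has $\kappa(A)\ge1$. For every $\varepsilon$ there is $c>0$ such that, uniformly over $\varepsilon$-regular $A$,
$$
\kappa(A)\le1+e^{-cn},\qquad P_A(g\le cn)\le e^{-cn}.
$$
\end{teo}

\pf {\em Step 1: a martingale.} Let $Y_u=A+B_u$, $0\le u\le t$, where $B$ is the symmetric matrix Brownian motion with $B_1\sim\Gamma$. Let $H_u$ be an independent Brownian motion on $\nu\times\nu$ quaternion Hermitian matrices, with eigenvalues $h(u)$. It starts at $0$ and is standard for the norm $|h|$. Then $h(t)$ has density $D_t$. On functions of the eigenvalues, the two generators are Dyson's operators
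$$
\tr\partial\partial=\sum_j\frac{\partial^2}{\partial y_j^2}+\sum_{j\ne k}\frac1{y_j-y_k}\frac{\partial}{\partial y_j},\qquad
\frac12\sum_a\partial_a^2+\sum_{a\ne b}\frac2{h_a-h_b}\partial_a .
$$
The function $M$ is a polynomial in the entries of $Y$ and $H$. Since $\tr(MR_a)=-\partial_aM$, the trace of (\ref{dual}) says that the sum of the generators annihilates $M$. So $M_u=M(Y_u,h(u))$ is a martingale.

Put $g^*=\min_{u\le t}g(Y_u,h(u))$. The martingale vanishes when $g$ first reaches zero, and optional stopping gives $E[M_t;\,g^*>0]=(\det A)^\nu$. Extend $P_A$ to paths by weighting Wiener measure with $M_+(Y_t,h(t))$ and normalizing. Then
\begin{equation}\label{kap}
P_A(g^*>0)=1/\kappa(A).
\end{equation}
In particular $\kappa(A)\ge1$.

{\em Step 2: the gap stays open.} Work under $\mathbb Q=P_A(\,\cdot\mid g^*>0)$, whose density process is the stopped martingale divided by $M_0$. List all the $y_j$ and $h_a$ as points $x_i$. Give weight $q_i=1$ to each $y_j$ and weight $q_i=2$ to each $h_a$. By Girsanov's theorem the generator under $\mathbb Q$ is
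$$
\sum_i\frac1{q_i}\frac{\partial^2}{\partial x_i^2}+\sum_{i\ne k}\frac{q_k}{x_i-x_k}\frac{\partial}{\partial x_i}.
$$
We use the method of characteristics, as is done for Dyson Brownian motion in \cite{HL}. Let $z(u)$ solve $\dot z=\sum_kq_k/(z-x_k)$, starting from a point that satisfies (\ref{reg}) with $\varepsilon/2$. Put $v_i=(x_i-z)^{-1}$ and $\omega_k=\sum_iq_iv_i^k$. By It\^o's formula, $v_i$ has quadratic variation rate $2v_i^4/q_i$ and drift
$$
\sum_{k\ne i}q_k\frac{v_i^2v_k^2}{v_i-v_k}+\Big(\frac2{q_i}-q_i\Big)v_i^3 .
$$
After symmetrizing the double sums, we find that the drift of $\omega_2$ is
$$
\omega_2^2+\sum_i(6-3q_i^2)v_i^4\le\omega_2^2+3\omega_4,
$$
and the drift of $\omega_4$ is
$$
2\sum_{i\ne k}q_iq_kv_i^2v_k^2(v_i^2+v_iv_k+v_k^2)+\sum_i(20-4q_i^2)v_i^6\le22\,\omega_2\omega_4 .
$$
The martingale part $N_u$ of $\omega_2$ has quadratic variation rate $8\omega_6\le8\omega_2\omega_4$. Each $\omega_k$ is a smooth function of $(Y,H,z)$ while $z$ is in the gap, so these formulas remain valid at multiple eigenvalues.

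Let $T$ be the minimum of $t$ and the first time at which $\omega_2=4/(\varepsilon t)$. Up to time $T$ the $v_i$ are bounded, so $z(u)$ stays in the gap. By (\ref{reg}), $\omega_4(0)=O(n^{-3})$. Gronwall's inequality gives $E\omega_4(u\wedge T)\le e^{88/\varepsilon}\omega_4(0)=O(n^{-3})$. By Doob's inequality, the variable
$$
\Lambda=3\int_0^T\omega_4\,du+\sup_{u\le T}|N_u|
$$
has mean $O(n^{-3/2})$. So $t\Lambda\le\varepsilon/6$ with probability $1-O(n^{-1/2})$. On this event
$$
\omega_2(u)\le\frac{1-\varepsilon/3}{t}+\int_0^u\omega_2^2,\qquad u\le T.
$$
Comparison with $\dot\omega=\omega^2$ gives $\omega_2<3/(\varepsilon t)$ on $[0,T]$, and hence $T=t$.

Apply this to two characteristics $z(u)$ and $z'(u)$, started at the point $z$ of (\ref{reg}) and at $z+\varepsilon^2n/4$. When both events occur,
$$
\frac{d}{du}\log(z'-z)=-\sum_kq_kv_kv_k'\ge-\frac4{\varepsilon t}
$$
by the Cauchy--Schwarz inequality. Both points lie in the gap. Therefore $\mathbb Q(g^*>c_1n)\ge1/2$, where $c_1=\varepsilon^2e^{-4/\varepsilon}/4$.

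{\em Step 3: removing the conditioning.} Represent $H$ as a complex Hermitian matrix of order $2\nu$. Then $M^2=\det(Y\otimes I-I\otimes H)$, and $g>0$ means that $Y\otimes I-I\otimes H\succ0$. So $M_+$ is log-concave in $(Y,H)$. The minimum of $g$ over a dyadic grid of $[0,t]$ is a $\sqrt{3t}$-Lipschitz function of the standardized Brownian increments. It therefore satisfies (\ref{iso}) under $P_A$. These minima decrease to $g^*$, so $g^*$ satisfies (\ref{iso}) too, and this is all that the proof of Lemma \ref{l2} uses.

Step 2 says that $P_A(g^*>0)\le2P_A(g^*>c_1n)$. Taking $r=c_1n/(2\sqrt{3t})$, we get $P_A(g^*>c_1n/2)\ge1-e^{-cn}$. Together with (\ref{kap}), this proves both bounds. \eop

\section{Independent statistics for individual hypotheses}\label{s4}

Take $\nu=(m-p-1)/2$ to be an integer. The density of $W$ is proportional to $(\det W)^\nu e^{-\tr KW/2}$ on $W\succ0$. The construction is the following:
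\begin{equation}\label{forward}
\text{given $W$, draw $(Y,h)$ from $P_W$ and put }\hat Z=Y-W.
\end{equation}

\begin{teo}\label{t2}
Let $s<(1-\gamma^{1/3})^3$. For every $0\prec K\preceq I$, the law of $(Y,\hat Z)$ is within $e^{-cn}$ in total variation of the product of the law of $Y$ and the law of $Z$. In particular $d_-\le e^{-cn}$.
\end{teo}

\pf We first show that, for some $\varepsilon$, the set $\mathcal R$ of $\varepsilon$-regular matrices satisfies
\begin{equation}\label{good}
P_K(W\notin\mathcal R)\le e^{-cn}.
\end{equation}
Write $W=K^{-1/2}W_0K^{-1/2}$, where $W_0=X^TX$ and $X$ is a standard normal $m\times p$ matrix. The ordered eigenvalues of $W$ are at least those of $W_0$, so it suffices to treat $W_0$.

Let $\gamma>0$, and let $\mathrm{MP}_\gamma$ be the Marchenko--Pastur law, the limiting spectral law of $W_0/n$. The Cauchy transform $G$ of $(1-\gamma)\delta_0+\gamma\mathrm{MP}_\gamma$ satisfies $x=1/G+\gamma/(1-G)$. It decreases from $\infty$ to $(1-\sqrt\gamma)^{-1}$ on the interval $(0,(1-\sqrt\gamma)^2)$. Let $x_*$ be the point of this interval at which $G=(1-\gamma^{1/3})^{-1}$. At this point
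$$
-\frac1{G'}=\frac1{G^2}-\frac\gamma{(G-1)^2}=(1-\gamma^{1/3})^3 .
$$
Since $\lambda_{\min}(W_0)/n\to(1-\sqrt\gamma)^2$, the choice $z=nx_*$ gives, in probability,
$$
t\Big[\frac{2\nu}{z^2}+\tr(W_0-zI)^{-2}\Big]\to-sG'(x_*)=\frac{s}{(1-\gamma^{1/3})^3}<1 .
$$
For $\gamma=0$ take any $x_*\in(\sqrt s,1)$; the limit is then $s/x_*^2<1$. Thus, for small $\varepsilon$, the set of $X$ for which $X^TX$ is $2\varepsilon$-regular and $\|X\|\le3\sqrt n$ has probability at least $1/2$. By Gaussian concentration, $X$ lies within $\eta\sqrt n$ of this set with probability at least $1-e^{-cn}$, for any fixed $\eta>0$. The stability of (\ref{reg}) now gives (\ref{good}).

Put $k=1/\kappa$ on positive definite matrices and $k=0$ elsewhere, so that $0\le k\le1$. In (\ref{forward}) the factor $(\det W)^\nu$ cancels. Completing the square shows that $(Y,\hat Z)$ has density proportional to
$$
e^{-\tr KY/2}\,\Pi(Y)\,\phi_t(\hat Z-tK)\,k(Y-\hat Z).
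$$
For fixed $Y$ let $\mathcal N_Y$ be the Gaussian law of $Y-tK-\sqrt t\,\Gamma$. The conditional law of $W$ given $Y$ has density $k/\mathcal N_Y(k)$ with respect to $\mathcal N_Y$. This density is at least $k$, so the two laws differ by at most $1-\mathcal N_Y(k)$ in total variation.

By (\ref{good}) and Markov's inequality, $P_K(W\in\mathcal R\mid Y)\ge3/4$ outside an event of probability $4e^{-cn}$. Fix such a $Y$, and let $f(A)=\varepsilon^2n/4-\mathrm{dist}(A,\mathcal R)$, with distance in the operator norm. Matrices with $f>0$ are $\varepsilon/2$-regular. Theorem \ref{t1} therefore gives
$$
\mathcal N_Y(f>0)\le(1+e^{-cn})\,\mathcal N_Y(k)\le2\,\mathcal N_Y(\mathcal R)\le2\,\mathcal N_Y(f>\varepsilon^2n/8).
$$
In standard coordinates $f$ is $\sqrt{2t}$-Lipschitz, so $\mathcal N_Y(f>0)\ge1-e^{-cn}$ by Lemma \ref{l2}. The first inequality in the display now gives $\mathcal N_Y(k)\ge1-2e^{-cn}$. Averaging over $Y$ proves the theorem. \eop

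\section{Simulation of the Wishart matrix from edge statistics}\label{s5}

We now use Theorem \ref{t1} with the integer $\nu=m/2$, and with $tK$ in place of $W$. The case $p>m$ is allowed.

\begin{teo}\label{t3}
Let $s>(1+\gamma^{1/3})^3$. Let $(Y,h)\sim P_{tK}$ be independent of $W$. There is a randomized map $\mathcal T$ such that, for every $K\succeq I$, the law of $(Z,\mathcal T(Z))$ is within $e^{-cn}$ in total variation of the law of $(Y-W,W)$. In particular $d_+\le e^{-cn}$.
\end{teo}

\pf Put $Z'=Y-W$. The likelihood of $(Y,W)$ relative to $K=I$ is proportional to $\exp(\tr((K-I)Z')/2)$. So the conditional law of $W$ given $Z'$ does not depend on $K$, and we take it as $\mathcal T$. It remains to show that $\TV_K(Z',Z)\le e^{-cn}$.

The matrix $tK$ is $\varepsilon$-regular for some $\varepsilon$ not depending on $K$. Indeed, for $z=xt$ the left side of the last inequality in (\ref{reg}) is at most $s^{-1}[x^{-2}+\gamma(1-x)^{-2}]+o(1)$, and
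\begin{equation}\label{min}
\inf_{0<x<1}\big[x^{-2}+\gamma(1-x)^{-2}\big]=(1+\gamma^{1/3})^3 .
\end{equation}
Hence the cutoff $\chi=\min(1,(g-1)_+)$ equals 1 and has zero gradient outside an event of probability $e^{-cn}$.

Let $\psi(Y,h)$ be a bounded Lipschitz function that vanishes for $g\le1$. Note that $\partial\log\phi_t(Y-tK)=-(Y-tK)/(2t)$. Integration by parts under $P_{tK}$ gives
\begin{equation}\label{i1}
E[(Y-tK)\psi]=2tE[\partial\psi+\psi R].
\end{equation}
Next multiply (\ref{herm}) by $\psi\,\phi_t(Y-tK)$ and integrate. One integration by parts in the term $\partial\partial M$, and one on the right side, give
\begin{equation}\label{i2}
E[(2\partial\psi+\psi K)R]=\frac\nu tE[\psi]\,I+E\sum_aR_a\partial_a\psi .
\end{equation}

Let $f$ be a smooth function with $|f|\le1$ and bounded gradient. Averaging over $W$ only, put
$$
\bar f(Y)=E_Wf(Y-W),\qquad F(Y)=\frac1mE_W[Wf(Y-W)].
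$$
Then $F=E_W[\xi_1\xi_1^Tf(Y-W)]$, so $\|F\|\le\|K^{-1}\|\le1$. Gaussian integration by parts in $\xi_1$ yields
$$
\sum_i(2\partial_{ij}+K_{ij})F_{li}=\delta_{lj}\bar f .
$$
Take the $(i,k)$ entry of (\ref{i2}) with $\psi=\chi F_{li}$ and sum over $i$. The result is the $(l,k)$ entry of
$$
E[\chi\bar fR+2F(\partial\chi)R]=\frac\nu tE[\chi F]+E\Big[F\sum_aR_a\partial_a\chi\Big].
$$
Substitute this into (\ref{i1}) with $\psi=\chi\bar f$. Since $2\nu=m$, we obtain
$$
E\big[\chi\{(Z'-tK)f(Z')-2t\,\partial f(Z')\}\big]
=2tE\Big[\bar f\,\partial\chi-2F(\partial\chi)R+F\sum_aR_a\partial_a\chi\Big].
$$
On the support of $\chi$ one has $\|R_a\|\le1$. So every entry of the right side is bounded by $n^Ce^{-cn}$. In the coordinates $\zeta_{ij}=(Z'-tK)_{ij}/\sqrt{t(1+\delta_{ij})}$, $i\le j$, this reads
\begin{equation}\label{stein}
\big|E[\chi\,(\zeta_{ij}f-\partial f/\partial\zeta_{ij})]\big|\le e^{-cn}\sup|f| .
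\end{equation}

We finish with the generator form of Stein's method \cite{Bar}. Let $0\le\varphi\le1$ be smooth with bounded derivatives, and let $\bar\varphi$ be its standard Gaussian mean. With $O_u$ the Ornstein--Uhlenbeck semigroup, put $v=\int_0^\infty(O_u\varphi-\bar\varphi)\,du$. Then $\zeta\cdot\nabla v-\Delta v=\varphi-\bar\varphi$. Each partial derivative of $v$ is bounded by $\int_0^\infty e^{-u}(1-e^{-2u})^{-1/2}du<2$. Apply (\ref{stein}) to $f=\partial v/\partial\zeta_{ij}$ and sum over $i\le j$. This gives
$$
|E\varphi(\zeta)-\bar\varphi|\le2p^2e^{-cn}+E(1-\chi).
$$
The supremum of the left side over $\varphi$ is $\TV_K(Z',Z)$. \eop

\section{Optimality of the thresholds}\label{s6}

In this section $\gamma>0$. We show that any map which succeeds with probability bounded away from zero forces a free convolution identity. Let $\sigma_v$ be the centered semicircle law with variance $v$, and let $\boxplus$ denote free additive convolution.

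\begin{lem}\label{l3}
Let $\lambda$ be a compactly supported probability measure and $s>0$.

(a) If $\mathrm{MP}_\gamma=\lambda\boxplus\sigma_{\gamma s}$, then $s\le(1-\gamma^{1/3})^3$.

(b) If $\sigma_{\gamma s}=\lambda\boxplus\mathrm{MP}_\gamma$, then $s\ge(1+\gamma^{1/3})^3$.
\end{lem}

\pf The $R$-transforms of $\mathrm{MP}_\gamma$ and $\sigma_{\gamma s}$ are $(1-\gamma u)^{-1}$ and $\gamma su$. So near $u=0$ the inverse of the Cauchy transform $G_\lambda$ is
$$
k(u)=\frac1u\pm\Big(\frac1{1-\gamma u}-\gamma su\Big),
$$
with the upper sign in (a) and the lower sign in (b). In (a), for $u=-1/(\gamma x)$ with $x>0$,
$$
\frac{k'(u)}\gamma=\frac{x^2}{(1+x)^2}-\gamma x^2-s\le(1-\gamma^{1/3})_+^3-s .
$$
In (b), for $u=(1-x)/\gamma$ with $0<x<1$, (\ref{min}) gives
$$
\frac{k'(u)}\gamma=s-\frac1{x^2}-\frac\gamma{(1-x)^2}\le s-(1+\gamma^{1/3})^3 .
$$
Suppose that the asserted bound fails. Then $k'<0$ on $(-\infty,0)$ in (a), and on $(0,1/\gamma)$ in (b). In both cases $k$ maps this interval onto $\mathbb R$, so its inverse is real analytic on all of $\mathbb R$. The inverse agrees with $G_\lambda$ on the half-line to the left of the support of $\lambda$ in (a), and to the right of it in (b). But an extreme point of the support is a singularity of $G_\lambda$. This follows from Pringsheim's theorem: at a point of the half-line, the Taylor series of $G_\lambda$ in the direction of the support has coefficients of one sign, and its radius is the distance to the support. We have a contradiction. \eop

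\begin{teo}\label{t4}
(a) If $s>(1-\gamma^{1/3})^3$, then $d_-\to1$.

(b) If $s<(1+\gamma^{1/3})^3$, then $d_+\to1$.

(c) Part (a) remains true when $Z$ is replaced by independent variables $T_{ij}\sim F_{\sqrt tK_{ij}}$, $i<j$. Here $(F_\vartheta)_{\vartheta\in\mathbb R}$ is any fixed measurable family that is differentiable in quadratic mean at $0$ with Fisher information 1.

All three statements hold even if $K$ is further restricted to $\|K-I\|\le\varepsilon$, for any fixed $\varepsilon>0$.
\end{teo}

\pf {\em Step 1: a prior.} Fix a small $\eta>0$. Let $\Gamma_0$ be an independent copy of $\Gamma$, and let $U=\Gamma_0/\sqrt p$, conditioned on $\|U\|\le3$. Put $K=\theta I+\eta U$, with $\theta=1-3\eta$ in case (a) and $\theta=1+3\eta$ in case (b). Normalize the observations as
$$
V=W/m,\qquad A=(Z-t\theta I)/\sqrt{tp}.
$$
In the edge model $A=b_nU+\Gamma/\sqrt p$, where $b_n=\eta\sqrt{t/p}\to b=\eta\sqrt{s/\gamma}$.

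Consider an arbitrary randomized map. In case (a), $V$ is observed and $A$ is the normalized output of the map. In case (b), $A$ is observed and $V$ is the normalized output. The output carries no further information on $U$. So the conditional density $\varrho$ of $U$ given $(V,A)$ satisfies $\partial\log\varrho=-pJ/2$ on $\|U\|<3$, where
\begin{equation}\label{J}
J=U+\frac{\eta m}p(V-K^{-1})\ \text{ in (a)},\qquad J=(1+b_n^2)U-b_nA\ \text{ in (b)}.
\end{equation}

{\em Step 2: Schwinger--Dyson equations for the posterior.} Let $\tau=p^{-1}\mathrm{tr}$, and let $P$ be a word in $U,K^{-1},V,A$. With $V,A$ fixed, its derivative in $U$ in the direction $X$ is $\sum_lc_lP_l'XP_l''$, for some words $P_l',P_l''$ and $c_l\in\{1,-\eta\}$. Put
$$
\Delta_P=\tau(PJ)-\sum_lc_l\,\tau(P_l')\,\tau(P_l'').
$$
We claim that, for every fixed $C$,
\begin{equation}\label{SD}
\Delta_P\,1\{\|V\|,\|A\|\le C\}\to0\quad\text{in probability}.
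\end{equation}
Condition on $V,A$ with these norm bounds. The vector field $X(U)=(P+P^T)/2$ on symmetric matrices has divergence
$$
\frac12\sum_lc_l\big[\tr P_l'\,\tr P_l''+\tr(P_l'(P_l'')^T)\big].
$$
Hence $\mathrm{div}(\varrho X)=-\frac12p^2(\Delta_P+O(1/p))\varrho$. Let $\chi_0=\min(1,(6-2\|U\|)_+)$. Since $\|X\|=O(1)$, the derivative of $\chi_0\Delta_P$ along $X$ is $O(1)$. Integrating $\chi_0\Delta_P\,\mathrm{div}(\varrho X)$ by parts gives $E[\chi_0\Delta_P^2\mid V,A]=O(1/p)$. As $\chi_0=1$ with probability tending to one, (\ref{SD}) follows.

{\em Step 3: the limiting moments do not depend on the map.} Suppose that (a) or (b) fails. Along a subsequence there are then maps with error at most $1-\alpha$, for some $\alpha>0$. In the true Wishart model, normalized traces of words in $U,K^{-1},V$ converge in probability, by asymptotic freeness. In the true edge model the same holds for words in $U,K^{-1},A$, and the limits are polynomials in $b$. In both models the norms are bounded, with probability tending to one, by a constant $C$ independent of $\eta$.

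An event concerning $U$ and the output, whose probability in the target model tends to one, has actual probability at least $\alpha-o(1)$. By (\ref{SD}) and a diagonal argument, we can select a deterministic sequence of triples $(U,V,A)$ such that:
\begin{itemize}
\item[(i)] all norms are at most $C$;
\item[(ii)] words without $A$ have their Wishart limits, and words without $V$ have their edge model limits;
\item[(iii)] $\Delta_P\to0$ for every word $P$.
\end{itemize}
In case (a), (iii) and (\ref{J}) express $\tau(PV)$ through traces of words with fewer letters $V$. By induction and cyclicity of the trace, every word has a limiting trace. This limit is a polynomial in $(b,\gamma)$ determined by the word and $\eta$ alone. In case (b) we solve for $\tau(PA)$ instead. The limit is then a Laurent polynomial in $b$ determined by the word, $\gamma$ and $\eta$. For maps whose error tends to zero, the same induction gives convergence in probability to the same expressions.

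{\em Step 4: identification of the limits.} Write $\mu_X$ for the limiting spectral law of a matrix sequence $X$. In case (a) put $N=V+(\gamma b/\eta)(A-bU)$. We claim that
\begin{equation}\label{fa}
\mu_V=\mu_N\boxplus\sigma_{\gamma s},\qquad \gamma s=(\gamma b/\eta)^2 .
\end{equation}
By Step 3, equality of a given moment of the two sides is a polynomial identity in $(b,\gamma)$. It suffices to verify it on the open set of parameters where $0<s<(1-\gamma^{1/3})^3$, and there we may use the map of Theorem \ref{t2}. For that map, up to negligible errors in norm and in total variation, $N=(Y-tK)/m$ and $V=N-\sqrt t\,\Gamma/m$, with $\Gamma$ independent of $(K,Y)$. Asymptotic freeness gives (\ref{fa}).

Now let $\eta\to0$ with $s$ fixed. By (ii), $\mu_V\to\mathrm{MP}_\gamma$. By (i), the laws $\mu_N$ have uniformly bounded supports. Any limit point $\lambda$ of them satisfies $\mathrm{MP}_\gamma=\lambda\boxplus\sigma_{\gamma s}$, which contradicts Lemma \ref{l3}(a).

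In case (b) put $X=-K^{1/2}ZK^{1/2}/m$ and $N=X-K^{1/2}VK^{1/2}$. Their moments are linear combinations of traces of words, with limits that are Laurent polynomials in $b$. For large $b$ use the map of Theorem \ref{t3}. Up to a negligible total variation error, $N=-K^{1/2}YK^{1/2}/m$, and $K^{1/2}WK^{1/2}$ is a standard Wishart matrix independent of $(K,Y)$. Hence
$$
\mu_X=\mu_N\boxplus\mathrm{MP}_\gamma
$$
for large $b$, and therefore also for our $b$. As $\eta\to0$, $\mu_X$ tends to $\sigma_{\gamma s}$ shifted by $-s$. This contradicts Lemma \ref{l3}(b).

{\em Step 5: proof of (c).} Truncate and standardize the score of the family at $0$. This gives a bounded function $\psi$ with $F_0\psi=0$ and $F_0\psi^2=1$, for which the derivative $\beta$ of $F_\vartheta\psi$ at $0$ satisfies $\beta^2s>(1-\gamma^{1/3})_+^3$. In the target model we may ignore the conditioning on $\|U\|\le3$. The pairs $((\Gamma_0)_{ij},\psi(T_{ij}))$ are then independent and identically distributed. Write
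$$
\psi(T_{ij})-E\psi(T_{ij})=a_n\big(b_n'(\Gamma_0)_{ij}+e_{ij}\big),
$$
where $a_n>0$, and $e_{ij}$ has variance 1 and is uncorrelated with $(\Gamma_0)_{ij}$. Along a subsequence $(a_n,b_n')\to(a,b')$. Since $\sqrt tK_{ij}=b_n(\Gamma_0)_{ij}$, dominated convergence gives $a\to1$ and $b'/b\to\beta$ as $\eta\to0$.

Let $A$ be symmetric with zero diagonal and entries $(\psi(T_{ij})-E\psi(T_{ij}))/(a_n\sqrt p)$. This is a Wigner matrix, and its norm is bounded with probability tending to one. The joint limiting moments of Wigner matrices depend only on the covariances of their entries. So $(U,A)$ has the edge model limits with $b'$ in place of $b$. Apply the same transformation to the output of the map. Steps 2--4 then give $\mathrm{MP}_\gamma=\lambda\boxplus\sigma_{\gamma\beta^2s}$, which again contradicts Lemma \ref{l3}(a). \eop

\section{Multiple decision procedures with arbitrary losses}\label{s7}

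We can now state the comparison of the two selection problems. Fix $0<\ell<L$ and $0<\varepsilon<1$, and put
$$
t_-=(1-\varepsilon)\frac{(n^{1/3}-p^{1/3})^3}{L^2},\qquad
t_+=(1+\varepsilon)\frac{(n^{1/3}+p^{1/3})^3}{\ell^2}.
$$

\begin{teo}\label{t5}
Let $0<\gamma<1$, and let $K$ range over $\ell I\preceq K\preceq LI$.

(a) With total variation error at most $e^{-cn}$, uniformly in $K$, the matrix $W$ can be converted into the edge model of size $t_-$, and the edge model of size $t_+$ can be converted into $W$.

(b) If the factors $1-\varepsilon$ and $1+\varepsilon$ are interchanged, the smallest uniform error of each conversion tends to one.

(c) For every procedure $\delta'$ in the edge model of size $t_-$ there is a GGMS procedure $\delta$ based on $W$ such that, for all $K$ and all losses $w$,
$$
|Risk(K;\delta)-Risk(K;\delta')|\le e^{-cn}\max w .
$$
For every $\delta$ based on $W$ there is a procedure $\delta'$ in the edge model of size $t_+$ with the same property.
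\end{teo}

\pf The matrix $LW$ is Wishart with concentration matrix $K/L\preceq I$. Observing $tK/L+\sqrt t\,\Gamma$ is equivalent to observing the edge model of size $t/L^2$. The same rescaling applies with $\ell$. So (a) follows from Theorems \ref{t2} and \ref{t3}, and (b) follows from Theorem \ref{t4}. For (c), compose the given procedure with the conversion. \eop

In particular, up to $e^{-cn}\max w$, the minimax or Bayes risk of GGMS over any subset of these matrices lies between the corresponding risks of the two edge models. The statements about $t_+$ also hold for $\gamma\ge1$.

As an example, convert $W$ into $\hat Z$ of size $t_-$ and include the edge $(i,j)$ when $|\hat Z_{ij}|>\sqrt{t_-}\,\Phi^{-1}(1-\alpha/2)$. Up to $e^{-cn}$ in total variation, the edge decisions are independent for every true graph. The number of Type I errors is then binomial with success probability $\alpha$, and it is independent of the number of Type II errors. By Theorem \ref{t2} the same is true conditionally on $Y$, so $Y$ may be used to order or weight the hypotheses.

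\section{Concluding remarks}\label{s8}

Near $K=I$, the effective sample size $n-p$ of the tests in $\delta^{ou}$ lies strictly between $(n^{1/3}-p^{1/3})^3$ and $(n^{1/3}+p^{1/3})^3$. When $p$ is proportional to $n$, no size $t$ makes the sample equivalent to the independent edge model, and Theorem \ref{t5} gives the exact discrepancy on each side.

The optimality proved here concerns the conversion of the whole experiment. For one particular loss a smaller sacrifice may suffice, as $\delta^{ou}$ shows for additive losses. Theorem \ref{t4}(c) does not cover statistics that are symmetric in the sign of $K_{ij}$, because their Fisher information at zero vanishes. We do not know the exact price of making only the two-sided decisions independent. Our constructions also use a known bound on the spectrum of $K$, and we leave its adaptive choice open.

\end{document}
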